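\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Cn}{\mathbf{C}_n}
\newcommand{\Cobs}{\mathbf{C}_{\mathrm{obs}}}
\newcommand{\xth}{x_{\mathrm{th}}}
\newcommand{\yb}{\overline{y}}

\title{How wide must the constraint set be?\\ Thresholds for CSQ designs with Matérn surrogates in Bayesian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

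\begin{document}
\maketitle

\begin{abstract}
The Constraint Set Query (CSQ) design of Lartaud, Humbert and Garnier trains a Gaussian process surrogate for a Bayesian inverse problem. It runs the code at the most uncertain input among those whose log-posterior density is within $h$ of the maximum. It is much cheaper than their IP-SUR design, but it comes with no convergence theorem and no rule for choosing $h$.

This paper studies how large $h$ must be as the number $N$ of observations grows. The direct model has $p$ inputs and $d$ outputs and is drawn from the surrogate's Matérn prior of smoothness $\nu$. The prior on the inputs is uniform. For $\nu<\min(1,p/d)$ we prove a sharp transition at $h_c=\frac d2(1-\frac{\nu d}{p})\log N$, located to within $O(\log\log N)$. Below it, the total variation error of the posterior tends to one, even with unlimited runs. Above it, the error tends to zero. For $\nu>1$ and $p=d$, when $h$ is below an explicit multiple of $\log N$, any design confined to the constraint set recovers at most one mode of the posterior. For all $\nu$, $p$ and $d$, CSQ succeeds if $h-\frac d2\log N\to\infty$, and no smaller coefficient than $d/2$ works for every $\nu$.
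\end{abstract}

\section{Introduction}

When the direct model of a Bayesian inverse problem is expensive, it is often replaced by a Gaussian process (GP) trained on a few runs. The error in the posterior is controlled by the surrogate error \citep{ST18}, and mainly by the part of that error lying under the posterior \citep{HSTZ23}. This motivates designs in which the current surrogate posterior decides where to run the code next \citep{SN17}.

\citet{LHG24} proposed two such designs. The first, IP-SUR, reduces a posterior-weighted integrated variance $H_n$. They prove that $H_n\to0$ almost surely by the supermartingale method of \citet{BBG19}, which \citet{SG23} have extended to vector outputs. The second, CSQ, maximizes the predictive variance over the inputs whose posterior density is at least $e^{-h}$ times the maximum. In their experiments CSQ with $h=3$ performs much like IP-SUR, at less than a tenth of the running time. They give no guarantee for it and leave the choice of $h$ unresolved.

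Other analyses do not cover this kind of constraint. Unconstrained variance maximization is rate optimal for Matérn kernels \citep{VB11}. \citet{Li26} bounds the total variation error of a posterior-weighted rule for a GP model of the log-posterior, and \citet{QMS26} bound the weighted prediction error of a related rule. Level set algorithms \citep{GCHK13,SJ19} do discard inputs, but they judge each input by its own confidence interval. CSQ compares each input with the current maximum of a density, so one run can exclude regions about which it carries almost no information. We know of no earlier analysis of this effect.

We show that the effect sets the limit of any guarantee for CSQ. The convergence $H_n\to0$ does not carry over (Proposition~\ref{prop:H}). The posterior itself can still be recovered, but in the two regimes we treat, $h$ has to grow like $\log N$. For rough Matérn kernels, $\nu<\min(1,p/d)$, we find the exact coefficient (Theorem~\ref{th:rough}). For $\nu>1$ and $p=d$ we prove a lower bound of the same order that holds for any acquisition function (Theorem~\ref{th:smooth}). Throughout, the GP model is well specified, its hyperparameters are fixed, and the input prior is uniform on a cube.

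Section~\ref{sec:setting} describes the model. Section~\ref{sec:results} explains the mechanism and states the results, and Section~\ref{sec:app} evaluates the thresholds in a few cases. The proofs are in the appendix.

\section{Bayesian inverse problems}\label{sec:setting}
\subsection{Problem statement}

Let $\X=[0,1]^p$ and let $z\colon\X\to\R^d$ be the direct model. The unknown input $\xth$ is uniform on $\X$, and we observe
\[
y^{(k)}=z(\xth)+\varepsilon^{(k)},\qquad \varepsilon^{(k)}\sim\mathcal N(0,\Cobs),\qquad 1\le k\le N,
\]
with $\Cobs$ positive definite. The direct model follows a linear model of coregionalization, $z=\sum_{q=1}^Q a_qu_q$. The vectors $a_q$ span $\R^d$. The $u_q$ are independent centered Matérn processes on $\R^p$ with a common smoothness $\nu>0$, each with its own variance and length scales. The variables $z$, $\xth$ and $\varepsilon^{(k)}$ are independent, and $\PP$ is their joint law.

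Multiplying the outputs by $\Cobs^{-1/2}$ preserves this class of models and changes neither the posteriors nor the designs below. We therefore take $\Cobs=\mathbf I$. The mean observation is then
\[
\yb=z(\xth)+\sigma\xi,\qquad \sigma=N^{-1/2},\qquad \xi\sim\mathcal N(0,\mathbf I).
\]
We use the same $(z,\xth,\xi)$ for every $N$.

\subsection{Gaussian process surrogate models}

A sequential design starts from $n_0\ge1$ fixed points that do not depend on $N$. Each further point $x_{n+1}$ is a measurable function of $\yb$ and of the exact values $z(x_1),\dots,z(x_n)$. Points are not repeated. After $n$ runs, $m_n(x)$ and $\Cn(x)$ denote the kriging mean and covariance matrix of $z(x)$.

Write $\varphi(\,\cdot\,;\mathbf C)$ for the density of $\mathcal N(0,\mathbf C)$ and $|\mathbf C|$ for the determinant. The surrogate and exact likelihoods are
\[
L_n(x)=\varphi\big(\yb-m_n(x);\Cn(x)+\sigma^2\mathbf I\big),\qquad L(x)=\varphi\big(\yb-z(x);\sigma^2\mathbf I\big).
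\]
Let $Z_n$ and $Z$ be their integrals over $\X$. The posterior densities are $\pi_n=L_n/Z_n$ and $\pi=L/Z$. We consider the uncertainty functional of \citet{LHG24} and the total variation error:
\[
H_n=\int_\X|\Cn(x)|\,\pi_n(x)\,dx,\qquad \Delta_n=\frac12\int_\X|\pi_n(x)-\pi(x)|\,dx .
\]

\subsection{Constraint set query}

Let $h>0$, possibly depending on $N$. Following \citet[Section 3.2]{LHG24}, set
\[
M_n=\max_{x\in\X}L_n(x),\qquad \B_n(h)=\{x\in\X: L_n(x)\ge e^{-h}M_n\}.
\]

\begin{definition}
A sequential design is \emph{$h$-constrained} if $x_{n+1}\in\B_n(h)$ for all $n\ge n_0$. It is a \emph{CSQ design} if, in addition, $x_{n+1}$ maximizes $|\Cn|$ over $\B_n(h)$. Ties may be broken by any measurable rule.
\end{definition}

\section{Thresholds for the constraint set}\label{sec:results}
\subsection{An introductory example}

The following computation is heuristic and is not used in the proofs. Take $p=d=1$ and $\nu=1/2$, so that $z$ is locally Brownian. Suppose the design has covered the set $\{z\approx\yb\}$ with mesh $\ell\ge\sigma^2$. This takes about $\ell^{-1/2}$ points. The predictive standard deviation between them is about $\ell^{1/2}$, so the surrogate likelihood at a typical solution is about $\ell^{-1/2}$.

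The misfits $z(x_i)-\yb$ at these points are spread over a range $\ell^{1/2}$, so the smallest is of order $\ell$. Next to that point the likelihood has a spike of height $\min(\ell^{-1},\sigma^{-1})$. The spike carries almost no posterior mass, but it determines $M_n$. Its ratio to the typical value is largest when $\ell=\sigma$, where it equals $N^{1/4}$. If $e^h\ll N^{1/4}$, typical solutions therefore leave $\B_n(h)$ before they are resolved. The main work is to show that the design cannot return to them later through a chain of small steps.

\subsection{Two elementary bounds}

The first observation is that the guarantee of IP-SUR fails under the constraint.

\begin{proposition}\label{prop:H}
Let $\nu$, $p$ and $d$ be arbitrary. For any $h$-constrained design, $H_n$ converges almost surely. If $h=o(N)$, then $\PP(\lim_nH_n>0)\to1$ as $N\to\infty$.
\end{proposition}

This is not in itself a defect, since the unexplored region may have negligible mass. The more useful question is whether $\Delta_n$ becomes small.

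\begin{proposition}\label{prop:safe}
Let $\nu$, $p$ and $d$ be arbitrary. If $h-\frac d2\log N\to\infty$, then any CSQ design satisfies $\limsup_{n\to\infty}\EE[\Delta_n]\to0$ as $N\to\infty$.
\end{proposition}
\begin{proof}
Both propositions are proved in Appendix~\ref{app:props}.
\end{proof}

\subsection{The sharp threshold for rough surrogates}

\begin{theorem}\label{th:rough}
Assume $\nu<\min(1,p/d)$ and let
\[
h_c=\frac d2\Big(1-\frac{\nu d}{p}\Big)\log N .
\]
There is a constant $K$, independent of $N$, such that the following holds for any CSQ design as $N\to\infty$.
\begin{enumerate}
\item[(i)] If $0<h\le h_c-K\log\log N$, then $\inf_{n\ge0}\Delta_n\to1$ in probability.
\item[(ii)] If $h_c+K\log\log N\le h\le d\log N$, then $\sup_{n\ge n_N}\EE[\Delta_n]\to0$, where
\[
n_N=N^{(p-\nu d)/(2\nu)}(\log N)^K .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fail} for (i) and Appendix~\ref{app:success} for (ii).
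\end{proof}

Part (i) covers every fixed $h$. The infimum over $n$ means that neither more runs nor a well-chosen stopping time can help. Values $h>d\log N$ are covered by Proposition~\ref{prop:safe}. Letting $\nu\to0$ shows that, for every $p$ and $d$, the coefficient $d/2$ in that proposition cannot be lowered.

\begin{remark}
The budget $n_N$ is optimal up to its logarithmic factor. For any sequential design, $\Delta_n\to1$ in probability when $n=o(N^{(p-\nu d)/(2\nu)})$. The short proof closes Appendix~\ref{app:fail}.
\end{remark}

\subsection{Loss of modes for smooth surrogates}

Now let $\nu>1$ and $p=d$. Almost surely, the equation $z(x)=z(\xth)$ has finitely many solutions $\zeta_1,\dots,\zeta_J$ in $\X$, all nondegenerate. Let $U_j$ be the ball of radius $\sigma\log N$ around $\zeta_j$. The exact posterior satisfies $\pi(U_j)\to w_j$, where $w_j\propto|\det\nabla z(\zeta_j)|^{-1}$ and $\sum_jw_j=1$. These facts are checked in the proof of the next theorem.

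\begin{theorem}\label{th:smooth}
Assume $\nu>1$ and $p=d$. Put $\nu'=\min(\nu,2)$ and suppose that
\[
\limsup_{N\to\infty}\frac h{\log N}<\frac{d(\nu'-1)}{2(2d+5)(d+\nu')}.
\]
For any $h$-constrained design, with probability tending to one, all indices $j$ except at most one satisfy $\sup_{n}\pi_n(U_j)\le1/\log N$. Consequently
\[
\liminf_{N\to\infty}\EE\Big[\inf_{n\ge0}\Delta_n\Big]\ge\EE\Big[1-\max_jw_j\Big]>0 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:smooth}.
\end{proof}

The mechanism is different here. Near a solution, a smooth surrogate converges superlinearly, like a secant method. Some run then raises one mode by so large a factor that all the others leave the constraint set for good.

\section{Application}\label{sec:app}

Table~\ref{tab} evaluates Theorem~\ref{th:rough} for the exponential kernel. Its last two rows have the dimensions of the test cases of \citet{LHG24}. For the Matérn $5/2$ kernel with $p=d=2$, Theorem~\ref{th:smooth} and Proposition~\ref{prop:safe} show that $h=\gamma\log N$ fails for $\gamma<1/36$ and succeeds for $\gamma>1$.

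\begin{table}[ht]
\caption{Critical width and run budget for $\nu=1/2$.}\label{tab}
\vspace{0.2cm}
\centering
\begin{tabular}{|cc|cc|}
\hline
$p$&$d$&$h_c/\log N$&$n_N$, up to logarithms\\
\hline
1&1&$1/4$&$N^{1/2}$\\
2&2&$1/2$&$N$\\
4&3&$15/16$&$N^{5/2}$\\
\hline
\end{tabular}
\end{table}

These statements are asymptotic and concern random direct models. They do not contradict the good results reported for $h=3$ on fixed test functions with $N\le20$. They do show that, in these regimes, a value of $h$ tuned at one noise level cannot be kept as the data become more precise.

\section*{Conclusion}

CSQ admits a convergence guarantee for the posterior once its constraint set widens with the number of observations. The choice $h=\frac d2\log N+h_0$ with $h_0$ large works for every Matérn smoothness. For $\nu<\min(1,p/d)$ the exact requirement is smaller by the factor $1-\nu d/p$, and below it the surrogate and exact posteriors become asymptotically singular.

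For $\nu>1$ and $p=d$ we have determined the order $\log N$ but not the coefficient. We prove no lower bound on $\Delta_n$ in the remaining cases, which include smooth models with $p>d$. Estimated hyperparameters are also not covered.

\appendix
\section{Proofs}

Write $\Lambda=\log N$. The positive constants $c$ and $C$ depend only on $p$, $d$ and the kernel, and may change from line to line. Inequalities involving $\Lambda$ are meant for large $N$. The abbreviation w.h.p.\ means with $\PP$-probability tending to one. Define
\[
s_n(x)=|\Cn(x)|^{1/(2d)},\qquad t_n(x)=\frac{\|\yb-m_n(x)\|}{s_n(x)+\sigma}.
\]
The function $s_n$ is bounded and nonincreasing in $n$. For $n\ge n_0$, \emph{step $n$} is the run at $x_{n+1}$. Its \emph{size} is $S_n=s_n(x_{n+1})$ and its \emph{misfit} is $r_n=\|z(x_{n+1})-\yb\|$.

\subsection{Kriging estimates}

Let $u$ be the scalar Matérn process whose reproducing kernel Hilbert space is $H^{\nu+p/2}(\R^p)$. Its kriging standard deviation given its values on a finite set $D$ is
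\begin{equation}\label{eq:power}
P_D(x)=\sup\{g(x):\ \|g\|_{H^{\nu+p/2}}\le1,\ g|_D=0\}.
\end{equation}
Put $D_n=\{x_1,\dots,x_n\}$. Let $\alpha=\min(\nu,1)$ if $\nu\ne1$, and $\alpha=1/2$ if $\nu=1$. The next lemma is standard. Its lower bound is the local nondeterminism property \citep{Pi78}.

\begin{lemma}\label{lem:krig}
The eigenvalues of $\Cn(x)$, and hence $s_n(x)^2$, lie between $cP_{D_n}(x)^2$ and $CP_{D_n}(x)^2$. For $x,x'\in\X$,
\begin{gather}
s_n(x)\le C\big(s_n(x')+\|x-x'\|^\alpha\big),\label{eq:lip}\\
s_n(x)\ge c\,\mathrm{dist}(x,D_n)^\nu\quad(n\ge1),\label{eq:lnd}\\
c\,e^{-Ct_n(x)^2}\le(s_n(x)+\sigma)^dL_n(x)\le Ce^{-ct_n(x)^2}.\label{eq:lik}
\end{gather}
\end{lemma}
\begin{proof}
The spectral density matrix of $z$ is comparable to $(1+\|\omega\|^2)^{-\nu-p/2}\mathbf I$. So for $v\in\R^d$, the quantity $v^T\Cn(x)v$ is comparable to
\[
\min_{v_1,\dots,v_n\in\R^d}\int\Big\|ve^{i\omega\cdot x}-\sum_kv_ke^{i\omega\cdot x_k}\Big\|^2(1+\|\omega\|^2)^{-\nu-p/2}d\omega .
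\]
Minimizing coordinate by coordinate gives a constant times $\|v\|^2P_{D_n}(x)^2$. This proves the first claim and \eqref{eq:lik}.

Next, $P_{D_n}(x)$ is the $L^2$ distance from $u(x)$ to a subspace, and $\|u(x)-u(x')\|_{L^2}\le C\|x-x'\|^\alpha$. This gives \eqref{eq:lip}. For \eqref{eq:lnd}, take $g=c\rho^\nu\psi((\cdot-x)/\rho)$ in \eqref{eq:power}, where $\rho=\mathrm{dist}(x,D_n)$ and $\psi$ is a smooth bump supported in the open unit ball.
\end{proof}

By \eqref{eq:lip}, a step of size at least $b$ lies at distance at least $cb^{1/\alpha}$ from all earlier points. Hence
\begin{equation}\label{eq:pack}
\#\{n:S_n\ge b\}\le Cb^{-p/\alpha},
\end{equation}
and in particular $S_n\to0$. Applied to a one-point design, the lemma also gives
\begin{equation}\label{eq:two}
\mathrm{Cov}\big(z(x)-z(x')\big)\succeq\mathrm{Cov}\big(z(x)\mid z(x')\big)\succeq c\|x-x'\|^{2\nu}\mathbf I .
\end{equation}

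\subsection{Change of measure and typical events}

For $y\in\R^d$, let $\PP_y$ be the law under which $z$ has its prior distribution and the design is run with $\yb$ fixed at $y$. Let $\F_n$ be generated by the first $n$ runs. Under $\PP_y$, the law of $z$ given $\F_n$ is the kriging GP, and $m_n$ and $\Cn$ converge uniformly almost surely \citep[Propositions 3.1 and 3.2]{SG23}. In particular $L_n(x)=\EE_y[L(x)\mid\F_n]$. For every measurable $G\ge0$,
\begin{equation}\label{eq:plant}
\EE[G(z,\xth,\yb)]=\int_{\R^d}\int_\X\EE_y[G(z,x,y)L(x)]\,dx\,dy .
\end{equation}
Moving between $\PP$ and $\PP_y$ is a version of the planting argument used for random constraint satisfaction problems \citep{AC08}.

\begin{lemma}\label{lem:transfer}
Assume $\nu<\min(1,p/d)$, or $\nu>1$ and $p=d$. For any sequential design, $Z$ and $1/\inf_nZ_n$ are bounded in $\PP$-probability as $N\to\infty$. If events $E_N$ depend only on $(z,\yb)$ and $\sup_y\PP_y(E_N)\to0$, then $\PP(E_N)\to0$.
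\end{lemma}
\begin{proof}
The law $\mu_z$ of $z(\xth)$ given $z$ is almost surely absolutely continuous. In the first case this is the argument of \citet{Be69}: by \eqref{eq:two},
\[
\EE\int|\widehat{\mu_z}|^2\le C\iint\|x-x'\|^{-\nu d}dx\,dx'<\infty .
\]
In the second case $z$ is $C^1$ and $\nabla z(x)$ is a nondegenerate Gaussian matrix, so $z$ is a local diffeomorphism at almost every $x$.

Given $z$, the density of $\yb$ is $\mu_z*\varphi(\,\cdot\,;\sigma^2\mathbf I)$, and $Z$ is its value at $\yb$. These densities converge in $L^1$ as $N\to\infty$, so they are uniformly integrable. Thus $\sup_N\PP(Z>A\mid z)\to0$ as $A\to\infty$, and $Z$ is bounded in probability. So is $\yb$. The last claim follows because, by \eqref{eq:plant},
\[
\PP(E_N)\le\PP(Z>A)+\PP(\|\yb\|>A)+CA^{d+1}\sup_y\PP_y(E_N).
\]
Finally, let $T$ be the first $n$ with $Z_n<\delta$. Then $\EE_y[Z;T<\infty]=\EE_y[Z_T;T<\infty]\le\delta$, so $\PP(T<\infty,\|\yb\|\le A)\le CA^d\delta$.
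\end{proof}

\begin{lemma}\label{lem:typ}
Assume $\nu<\min(1,p/d)$, or $\nu>1$ and $p=d$. Consider an $h$-constrained design with $h\le d\Lambda$. There are constants $A_0$ and $A_1$ such that the following hold w.h.p.
\begin{enumerate}
\item[(a)] The point $\xth$ belongs to $\mathcal G=\{x: t_n(x)^2\le A_0\log\Lambda\text{ for all }n\}$. Every $x\in\mathcal G$ satisfies $L_n(x)\ge\Lambda^{-A_1}(s_n(x)+\sigma)^{-d}$ for all $n$.
\item[(b)] Every step satisfies $r_n\le\Lambda(S_n+\sigma)$.
\item[(c)] If $\nu<1$, every $g\in\{z,m_0,m_1,\dots\}$ satisfies $\|g(x)-g(x')\|\le\Lambda(\|x-x'\|^\nu+\sigma)$ for all $x,x'\in\X$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix $x$, $y$ and $b=2^k\sigma$ with $k\ge1$. Let $T$ be the first $n$ with $b/2\le s_n(x)+\sigma<b$ and $t_n(x)^2>A_0\log\Lambda$. Let $c_0$ be the constant in the exponent of the upper bound \eqref{eq:lik}, and take $A_0=4/c_0$. The sequence
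\[
\widetilde L_n=\varphi\big(y-m_n(x);\Cn(x)+c_0^{-1}b^2\mathbf I\big)=\EE_y\big[\varphi(y-z(x);c_0^{-1}b^2\mathbf I)\mid\F_n\big]
\]
is a bounded martingale. On $\{T<\infty\}$,
\[
L_T(x)\le C\Lambda^{-2}b^{-d}\exp\Big(-\frac{c_0\|y-m_T(x)\|^2}{2b^2}\Big)\le C\Lambda^{-2}\widetilde L_T .
\]
Optional stopping gives $\EE_y[L(x);T<\infty]\le C\Lambda^{-2}\widetilde L_0$. The integral of $\widetilde L_0$ over $(x,y)$ is one, and only $O(\Lambda)$ values of $b$ can occur. By \eqref{eq:plant}, $\PP(\xth\notin\mathcal G)\le C/\Lambda$. The second assertion follows from \eqref{eq:lik}.

(b) By Lemma~\ref{lem:transfer}, w.h.p.\ $M_n\ge Z_n\ge1/\Lambda$ for all $n$. Then $L_n(x_{n+1})\ge N^{-d}/\Lambda$, and \eqref{eq:lik} gives $t_n(x_{n+1})\le C\sqrt\Lambda$. Moreover
\[
\PP_y\Big(\|z(x_{n+1})-m_n(x_{n+1})\|>\tfrac12\Lambda(S_n+\sigma)\ \Big|\ \F_n\Big)\le C\exp\big(-c\Lambda^2(1+\sigma/S_n)^2\big).
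\]
By \eqref{eq:pack}, the sum of the right side over $n$ is at most $C\sum_{k\ge0}(2^k/\sigma)^{p/\alpha}e^{-c\Lambda^24^k}=o(1)$. Lemma~\ref{lem:transfer} concludes.

(c) By Dudley's modulus of continuity \citep[Section 1.3]{AT07} and Fernique's theorem, the supremum over $\X^2$ of $\|z(x)-z(x')\|/\big(\rho^\nu\sqrt{\log(e+1/\rho)}\big)$, with $\rho=\|x-x'\|$, has finite mean. The denominator is at most $C\sqrt\Lambda(\rho^\nu+\sigma)$. Hence
\[
W=\sup_{x,x'}\frac{\|z(x)-z(x')\|}{\|x-x'\|^\nu+\sigma}\quad\text{satisfies}\quad\EE_y[W]\le C\sqrt\Lambda .
\]
The same supremum for $m_n$ is at most $\EE_y[W\mid\F_n]$. Markov's and Doob's inequalities bound the $\PP_y$-probability of failure by $C/\sqrt\Lambda$, and Lemma~\ref{lem:transfer} concludes.
\end{proof}

\begin{lemma}\label{lem:tv}
For all $\nu$, $p$ and $d$, any sequential design and any $n$,
\[
\EE[\Delta_n]\le2\,\EE\Big[\min\Big\{1,\frac{C\,s_n(\xth)}{\sigma^{d+1}L_n(\xth)}\Big\}\Big].
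\]
\end{lemma}
\begin{proof}
The triangle inequality gives $Z\Delta_n\le\int|L-L_n|$. The function $\varphi(\,\cdot\,;\sigma^2\mathbf I)$ is $C\sigma^{-d-1}$-Lipschitz, so
\[
\EE_y\big[|L(x)-L_n(x)|\mid\F_n\big]\le\min\{2L_n(x),C\sigma^{-d-1}s_n(x)\}.
\]
Take expectations, integrate over $(x,y)$, and apply \eqref{eq:plant} together with $L_n=\EE_y[L\mid\F_n]$.
\end{proof}

\subsection{Proof of Propositions \ref{prop:H} and \ref{prop:safe}}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:H}]
By \eqref{eq:plant}, the uniform convergence of $m_n$ and $\Cn$ also holds $\PP$-almost surely. So $L_n$ converges uniformly to a positive continuous function $L_\infty$, and $H_n$ converges.

Suppose the limit is zero. Then $s_n\to0$ everywhere, and the design is dense by \eqref{eq:lnd}. Since $L_\infty=L$ at the design points, $L_\infty=L$ on $\X$. Pass to the limit in $L_n(x_{n+1})\ge e^{-h}M_n$ along design points tending to a minimizer of $L$. This gives
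\[
h\ge\frac N2\Big(\max_\X\|z-\yb\|^2-\min_\X\|z-\yb\|^2\Big).
\]
As $N\to\infty$, the bracket tends almost surely to $\max_\X\|z-z(\xth)\|^2>0$. If $h=o(N)$, this inequality therefore has vanishing probability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:safe}]
Let $\tau=e^{-h}\sigma^{-d}$. We have $M_n\le\sigma^{-d}$. So $L_n(\xth)\ge\tau$ implies $\xth\in\B_n(h)$, and then $s_n(\xth)\le S_n$. Since $S_n\to0$, Lemma~\ref{lem:tv} and \eqref{eq:plant} give
\[
\limsup_n\EE[\Delta_n]\le2\sup_n\PP(L_n(\xth)<\tau)\le2\int_{\R^d}\min\{\tau,\varphi(y;\mathbf C_0+\sigma^2\mathbf I)\}\,dy,
\]
where $\mathbf C_0$ is the prior covariance of $z(x)$. The right side tends to zero with $\tau$, uniformly in $\sigma\le1$.
\end{proof}

\subsection{Proof of Theorem \ref{th:rough}(i) (failure below the threshold)}\label{app:fail}

\begin{proof}
Set $b=\Lambda^3e^{h/d}\sigma$, so that $\Lambda^3\sigma\le b\le\Lambda^3\sigma^{\nu d/p}\to0$. Fix an integer $J$ and let $R_j=2^jb^{1/\nu}$ for $0\le j\le J$. We let $N\to\infty$ first and $J\to\infty$ last. Factors depending on $J$ are absorbed into one power of $\Lambda$, so no exponent depends on $J$.

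The plan is to surround $\xth$ by a sphere on which the misfit is large. We show that only a special kind of step can enter this sphere, and that CSQ makes too few such steps.

\medskip\noindent\emph{Part 1: a barrier around $\xth$.}
For $\nu<1$, the Matérn variogram is equivalent at the origin to the power $2\nu$ of a Euclidean norm. By stationarity and Kolmogorov's tightness criterion, the field
\[
v\mapsto b^{-1}\big(z(\xth+b^{1/\nu}v)-z(\xth)\big)
\]
converges in law, locally uniformly, to $Y=\sum_qa_qY_q$. The $Y_q$ are independent fractional Brownian fields of index $\nu$, up to linear changes of variable.

Restrict the fields $v\mapsto2^{-j\nu}Y(2^jv)$ to the unit sphere. They form a stationary Gaussian sequence in $j$. Its covariances at lag $j$ are $O(2^{-j\nu}+2^{-j(1-\nu)})$, so it is mixing. The Cameron--Martin space of $Y$ contains all smooth compactly supported functions vanishing near the origin. One of these equals a constant vector of norm $3$ on the unit sphere. The support of a centered Gaussian measure contains its Cameron--Martin space \citep{Bo98}, so $\min_{\|v\|=1}\|Y(v)\|>2$ with positive probability. By the ergodic theorem, almost surely $\min_{\|v\|=2^j}\|Y(v)\|>2$ for some $j\ge0$.

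This condition is open, and $\sigma\|\xi\|\le b$ w.h.p. Hence there are numbers $\delta_J\to0$ such that, with probability at least $1-\delta_J-o(1)$, some $j\le J$ satisfies
\begin{equation}\label{eq:barrier}
\|z(x)-\yb\|>b\quad\text{whenever }\|x-\xth\|=R_j .
\end{equation}
W.h.p.\ the closed ball of radius $R_J$ around $\xth$ lies in $\X$ and contains no initial point. By the convergence in law, w.h.p.\ we also have
\begin{equation}\label{eq:inside}
\|z(x)-\yb\|\le b\sqrt{\log\Lambda}\quad\text{whenever }\|x-\xth\|\le R_J .
\end{equation}

\medskip\noindent\emph{Part 2: the step that crosses the barrier.}
Let $T_j$ be the first $n\ge n_0$ with $\|x_{n+1}-\xth\|<R_j$. The event $\{T_j=n\}$ is determined by $\xth$, $\yb$ and the first $n$ runs. By \eqref{eq:plant}, the law of $z$ given these data is the kriging GP updated with the noisy observation $\yb$ at $\xth$. Under this law the vector
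\[
\Cn(x_{n+1})^{-1/2}\big(z(x_{n+1})-m_n(x_{n+1})\big)
\]
is Gaussian with covariance at most $\mathbf I$. Its mean is the image of $(\Cn(\xth)+\sigma^2\mathbf I)^{-1/2}(\yb-m_n(\xth))$ under the cross-covariance matrix of two standardized vectors, which has operator norm at most one. So the mean has norm at most $Ct_n(\xth)$. By Lemma~\ref{lem:typ}(a) and a union bound over $j\le J$, w.h.p.
\begin{equation}\label{eq:innov}
\|z(x_{n+1})-m_n(x_{n+1})\|\le CS_n\sqrt{\log\Lambda}\quad\text{for every finite }n\in\{T_0,\dots,T_J\}.
\end{equation}

Work on the events above and those of Lemma~\ref{lem:typ}. Take $j$ satisfying \eqref{eq:barrier}, and suppose $n=T_j<\infty$. We claim that, for a constant $A_2$,
\begin{equation}\label{eq:central}
S_n\ge b/\Lambda^2\qquad\text{and}\qquad t_n(x_{n+1})^2\le A_2\log\Lambda .
\end{equation}
Let $\rho$ be the distance from $x_{n+1}$ to the sphere. No earlier point lies inside the sphere, so $S_n\ge c\rho^\nu$ by \eqref{eq:lnd}. Compare $z(x_{n+1})$ with the value at the nearest point of the sphere. Lemma~\ref{lem:typ}(b,c) gives
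\[
b<\Lambda(S_n+\sigma)+\Lambda(\rho^\nu+\sigma)\le C\Lambda(S_n+\sigma).
\]
Since $\sigma\le b/\Lambda^3$, the first half of \eqref{eq:central} follows. For the second half there are two cases.
\begin{itemize}
\item Suppose $\xth\in\B_n(h)$. The CSQ rule and \eqref{eq:lnd} give $S_n\ge s_n(\xth)\ge cb$. Then \eqref{eq:inside} and \eqref{eq:innov} give $\|m_n(x_{n+1})-\yb\|\le CS_n\sqrt{\log\Lambda}$, as claimed.
\item Suppose $\xth\notin\B_n(h)$. Then $L_n(x_{n+1})>L_n(\xth)\ge\Lambda^{-A_1}(s_n(\xth)+\sigma)^{-d}$. By \eqref{eq:lip}, $s_n(\xth)\le C(S_n+2^{J\nu}b)\le\Lambda^3S_n$. So $(S_n+\sigma)^dL_n(x_{n+1})\ge\Lambda^{-A_1-3d}$, and the claim follows from \eqref{eq:lik}.
\end{itemize}

Call any step \emph{central} if it satisfies \eqref{eq:central}, and \emph{productive} if it is central and $r_n\le\Lambda b$. These notions do not involve $\xth$. By \eqref{eq:inside}, step $T_j$ is productive if it exists.

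\medskip\noindent\emph{Part 3: there are few productive steps.}
Suppose a step $n$ has $r_n\le\sigma$. For every $k>n$ we have $M_k\ge L_k(x_{n+1})=L(x_{n+1})\ge c\sigma^{-d}$. The constraint and \eqref{eq:lik} then force $S_k\le Ce^{h/d}\sigma=Cb/\Lambda^3$, so step $k$ is not central. Hence at most one central step has $r_n\le\sigma$.

Under $\PP_y$, the event that step $n$ is central belongs to $\F_n$. On this event $S_n\ge\sigma$. The conditional density of $z(x_{n+1})$ is then at most $CS_n^{-d}$ everywhere, and by \eqref{eq:central} it is at least $\Lambda^{-C}S_n^{-d}$ within distance $\sigma$ of $y$. At a central step, therefore,
\[
\PP_y(r_n\le\Lambda b\mid\F_n)\le\Lambda^C(b/\sigma)^d\,\PP_y(r_n\le\sigma\mid\F_n).
\]
Sum over the central steps and take expectations. The total number $\mathcal K$ of productive steps satisfies
\[
\EE_y[\mathcal K]\le\Lambda^Ce^h\qquad\text{for every }y.
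\]

\medskip\noindent\emph{Part 4: the productive steps miss $\xth$.}
Let $V$ be the set of points of $\X$ within distance $R_J$ of a productive step. Partition $V$ into $\mathcal K$ sets of diameter at most $2R_J$. By the Cauchy--Schwarz inequality,
\[
\Big(\int_VL\Big)^2\le\mathcal K\,\mathcal Q,\qquad \mathcal Q=\iint_{\|x-x'\|\le2R_J}L(x)L(x')\,dx\,dx'.
\]
The expectation $\EE_y[L(x)L(x')]$ is at most the maximum of the density of $(z(x),z(x'))$, which is at most $C\|x-x'\|^{-\nu d}$ by \eqref{eq:two}. Thus $\EE_y[\mathcal Q]\le CR_J^{p-\nu d}$, and
\[
\Big(\EE_y\int_VL\Big)^2\le\EE_y[\mathcal K]\,\EE_y[\mathcal Q]\le\Lambda^Ce^h\big(e^{h/d}\sigma\big)^{p/\nu-d}=\Lambda^C\exp\Big(\frac p{\nu d}(h-h_c)\Big).
\]
For $K$ large this tends to zero uniformly in $y$. Since $\yb$ is bounded in probability, \eqref{eq:plant} gives $\PP(\xth\in V)\to0$.

By Part 2, with probability at least $1-\delta_J-o(1)$ no design point ever enters the barrier. Letting $J\to\infty$ and using \eqref{eq:lnd}, we obtain w.h.p.
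\[
\inf_ns_n(\xth)\ge cb\ge c\Lambda^3\sigma .
\]

\medskip\noindent\emph{Part 5: total variation.}
By \eqref{eq:lik},
\begin{equation}\label{eq:ratio}
\frac{\pi_n(\xth)}{\pi(\xth)}\le C\Big(\frac{\sigma}{s_n(\xth)}\Big)^de^{\|\xi\|^2/2}\,\frac Z{Z_n}.
\end{equation}
By Part 4 and Lemma~\ref{lem:transfer}, the supremum of this ratio over $n$ tends to zero in probability. Now $1-\Delta_n=\int\min(\pi_n,\pi)$, and $\pi$ is the density of $\xth$ given $(z,\yb)$. Therefore
\[
\EE\Big[\sup_n(1-\Delta_n)\Big]\le\EE\Big[\min\Big\{1,\sup_n\frac{\pi_n(\xth)}{\pi(\xth)}\Big\}\Big]\longrightarrow0 .\qedhere
\]
\end{proof}

We now justify the remark on the budget. For any sequential design and any fixed $A$, \eqref{eq:lnd} shows that $\{s_n\le A\sigma\}$ has volume $O(n\sigma^{p/\nu})$. Since $L\le\sigma^{-d}$, \eqref{eq:plant} gives $\PP(s_n(\xth)\le A\sigma,\|\yb\|\le A)=O(n\sigma^{p/\nu-d})$. If $n=o(\sigma^{d-p/\nu})$, then $s_n(\xth)/\sigma\to\infty$ in probability, and \eqref{eq:ratio} gives $\Delta_n\to1$ as above.

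\subsection{Proof of Theorem \ref{th:rough}(ii) (recovery above the threshold)}\label{app:success}

\begin{proof}
We work on the events of Lemma~\ref{lem:typ} and show that $\xth$ never leaves the constraint set. Put $b_*=\sigma\Lambda^{-A_1-1}$. Let $b$ range over the $O(\Lambda)$ numbers $2^k\sigma$, $k\in\mathbb Z$, between $b_*/2$ and $\sup_\X s_0$. Let $I_b=\{n\ge n_0:b\le S_n<2b\}$.

\medskip\noindent\emph{Part 1: the number of steps of each size.}
The balls of radius $cb^{1/\nu}$ around the points $x_{n+1}$, $n\in I_b$, are disjoint. Each meets $\X$ in a set whose volume is at least a constant times $b^{p/\nu}$. On these sets $\|z-\yb\|\le3\Lambda(b+\sigma)$, by Lemma~\ref{lem:typ}(b,c). Under $\PP_y$, the set $\{x:\|z(x)-y\|\le\rho\}$ has expected volume at most $C\rho^d$. By Markov's inequality, a union bound over $b$ and Lemma~\ref{lem:transfer}, w.h.p.
\begin{equation}\label{eq:count}
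\#I_b\le\Lambda^{d+3}(b+\sigma)^db^{-p/\nu}\qquad\text{for all }b .
\end{equation}

\medskip\noindent\emph{Part 2: no misfit is unusually small.}
Let $b\ge\sigma$. Under $\PP_y$, the event $\{n\in I_b\}$ belongs to $\F_n$, and on it
\[
\PP_y\big(r_n^d\le\Lambda^{-d-5}b^{p/\nu}\mid\F_n\big)\le C\Lambda^{-d-5}b^{p/\nu-d}.
\]
Sum over the first $\lfloor2^d\Lambda^{d+3}b^{d-p/\nu}\rfloor$ elements of $I_b$, and then over $b$. The total is $O(1/\Lambda)$. By \eqref{eq:count} and Lemma~\ref{lem:transfer}, w.h.p.
\begin{equation}\label{eq:misfit}
r_n^d\ge\Lambda^{-C}S_n^{p/\nu}\qquad\text{for every step with }S_n\ge\sigma .
\end{equation}
By the same lemma, w.h.p.\ $\|z(x_i)-\yb\|\ge1/\Lambda$ for all $i\le n_0$.

\medskip\noindent\emph{Part 3: the height of the spikes.}
Let $x\in\X$ and let $x_i$ be its nearest point in $D_n$. Since $m_n(x_i)=z(x_i)$, Lemma~\ref{lem:typ}(c) and \eqref{eq:lnd} give
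\[
\|z(x_i)-\yb\|\le C\Lambda\,(s_n(x)+\sigma)(1+t_n(x)).
\]
By \eqref{eq:lik}, $L_n(x)\le C\big[(s_n(x)+\sigma)(1+t_n(x))\big]^{-d}$. Hence
\begin{equation}\label{eq:spike}
M_n\le C\Lambda^d\max_{i\le n}\|z(x_i)-\yb\|^{-d}.
\end{equation}

\medskip\noindent\emph{Part 4: $\xth\in\B_n(h)$ for all $n\ge n_0$.}
Let $v_c=\sigma^{\nu d/p}$. Then $v_c\ge\sigma$ and
\[
e^{h_c}=(v_c/\sigma)^d=v_c^{\,d-p/\nu}.
\]
We argue by induction. Suppose $\xth\in\B_k(h)$ for $n_0\le k<n$, and put $v=s_n(\xth)$. The CSQ rule gives $S_k\ge s_k(\xth)\ge v$ for these $k$. Also $L_n(\xth)\ge\Lambda^{-A_1}(v+\sigma)^{-d}$.
\begin{itemize}
\item If $v\le v_c$, the bound $M_n\le\sigma^{-d}$ gives $M_n/L_n(\xth)\le\Lambda^C(v_c/\sigma)^d=\Lambda^Ce^{h_c}$.
\item If $v>v_c$, then Part 2 and \eqref{eq:spike} give $M_n\le\Lambda^Cv^{-p/\nu}$, where for the initial points we use $v\le C$. Since $d<p/\nu$, we get $M_n/L_n(\xth)\le\Lambda^Cv^{d-p/\nu}\le\Lambda^Ce^{h_c}$.
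\end{itemize}
For $K$ large the ratio is at most $e^h$ in both cases, so $\xth\in\B_n(h)$.

\medskip\noindent\emph{Part 5: conclusion.}
By \eqref{eq:count}, at most $\Lambda^C\sigma^{d-p/\nu}$ steps have size at least $b_*$. For $K$ large this is less than $n_N-n_0$. By Part 4, every $n\ge n_N$ then satisfies $s_n(\xth)\le\min_{n_0\le k<n}S_k<b_*$, and so
\[
\frac{s_n(\xth)}{\sigma^{d+1}L_n(\xth)}\le\frac{2^d}{\Lambda}.
\]
This holds on an event that does not depend on $n$ and whose probability tends to one. Lemma~\ref{lem:tv} concludes.
\end{proof}

\subsection{Proof of Theorem \ref{th:smooth} (loss of modes)}\label{app:smooth}

\begin{proof}
By the assumption on $h$, we can fix $\beta\in(0,1)$ and $\theta\in(1,\nu')$ such that
\begin{equation}\label{eq:choice}
\limsup_{N\to\infty}\frac h\Lambda<\frac{\beta d(\theta-1)}{2(2d+5)(d+\theta)}.
\end{equation}
Constants may now depend on $\theta$. Put $\eta=\sigma^\beta$.

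\medskip\noindent\emph{Part 1: the modes.}
By Sard's theorem, the critical values of the $C^1$ map $z$ form a null set. So do $z(\partial\X)$ and $z(D_{n_0})$. Since $\mu_z$ is absolutely continuous, $z(\xth)$ almost surely avoids these sets. The solutions $\zeta_j$ are therefore finite in number, interior, nondegenerate and distinct from the initial points. For some random $a>0$,
\begin{equation}\label{eq:growth}
\|z(x)-z(\xth)\|\ge a\min_j\|x-\zeta_j\|\qquad(x\in\X).
\end{equation}
A change of variables gives $\int_{U_j}L\to|\det\nabla z(\zeta_j)|^{-1}$. Outside the $U_j$, \eqref{eq:growth} gives $L\le\sigma^{-d}e^{-(a\Lambda-\|\xi\|)^2/2}\to0$. Hence $\pi(U_j)\to w_j>0$ almost surely.

The smooth map that replaces the first coordinate $t$ by $(t-\frac12)^2$ and keeps the others lies in the $C^1$ support of $z$. For all maps close to it, and all $\xth$ in a suitable fixed ball, there are at least two solutions. So $\EE[1-\max_jw_j]>0$.

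Since $\EE[\pi(\X\setminus\mathcal G)]=\PP(\xth\notin\mathcal G)\to0$, w.h.p.\ every $U_j$ meets $\mathcal G$. Lemma~\ref{lem:typ}(a) and \eqref{eq:lip}, with $\alpha=1$, then give
\begin{equation}\label{eq:Mlow}
M_n\ge\Lambda^{-C}(s_n(\zeta_j)+\sigma)^{-d}\qquad\text{for all }n\text{ and }j .
\end{equation}

\medskip\noindent\emph{Part 2: the precision at each mode.}
Assign each step to the solution nearest to its point, breaking ties by index. Let $D_n^j$ be the set of points $x_i$, $n_0<i\le n$, assigned to $\zeta_j$. For $n\ge n_0$ define
\[
e_n^j=\sigma+P_{D_n^j}(\zeta_j),\qquad e_n=\min_je_n^j .
\]
The sequence $e_n^j$ is nonincreasing, starts from $e^j_{n_0}\ge c$, and changes only at steps assigned to $\zeta_j$.

Some ball around $\zeta_j$, with a random radius that does not depend on $N$, contains no design points other than those assigned to $\zeta_j$. Multiplication by a smooth cutoff supported in this ball, and equal to one at $\zeta_j$, is bounded on $H^{\nu+p/2}$. W.h.p.\ the norms of these operators, and also $1/a$ and $\|\xi\|$, are at most $\Lambda$. Then \eqref{eq:power} gives
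\begin{equation}\label{eq:screen}
P_{D_n}(\zeta_j)\le P_{D_n^j}(\zeta_j)\le\Lambda P_{D_n}(\zeta_j).
\end{equation}

Let step $n$ be assigned to $\zeta_j$. Lemma~\ref{lem:typ}(b) and \eqref{eq:growth} give $\|x_{n+1}-\zeta_j\|\le2\Lambda^2(S_n+\sigma)$. By \eqref{eq:lip} and \eqref{eq:screen}, it follows that $e_n^j\le\Lambda^C(S_n+\sigma)$. In the other direction, the constraint together with \eqref{eq:lik}, \eqref{eq:Mlow} and \eqref{eq:screen} gives $S_n+\sigma\le\Lambda^Ce^{h/d}e_n$. So for a constant $A$, and with $\Gamma=\Lambda^{2A}e^{h/d}$,
\begin{equation}\label{eq:key}
\max\big\{e_n^j,\|x_{n+1}-\zeta_j\|\big\}\le\Lambda^A(S_n+\sigma)\le\Gamma e_n .
\end{equation}

\medskip\noindent\emph{Part 3: two modes can survive only if progress is slow.}
Suppose that two of the sequences reach a value at most $\eta$. Let $e^j$ be the first to do so, at time $n_1$, and let $e^k$ be another. Take a step $n<n_1$ assigned to $\zeta_j$. Since $e^k_{n+1}>\eta$, there is a first later step $n'$ assigned to $\zeta_k$. Applying \eqref{eq:key} at $n$ and at $n'$,
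\[
e_n^j\le\Gamma e_n^k=\Gamma e_{n'}^k\le\Gamma^2e_{n'}^j\le\Gamma^2e_{n+1}^j .
\]
Put $\rho=\Gamma^{2d+5}\eta$, which tends to zero by \eqref{eq:choice}. Since $e^j_{n_0}\ge c$, at least $d+2$ steps before $n_1$ are assigned to $\zeta_j$. The last $d+2$ of them satisfy $\eta<e_n^j\le\Gamma^{2d+4}\eta$. By \eqref{eq:key}, they also satisfy
\begin{equation}\label{eq:cluster}
\|x_{n+1}-\zeta_j\|\le\rho,\qquad S_n\ge\tfrac12\Lambda^{-A}\eta .
\end{equation}

\medskip\noindent\emph{Part 4: progress cannot be slow.}
We use the linear dependence of successive steps, as in the analysis of secant methods \citep{Ga79}. Let $v_0,\dots,v_{d+1}$ be the points in \eqref{eq:cluster}, in order of selection. Regard them as fixed, and let $\mathbf G$ be the covariance matrix of $(u(v_l)-u(v_0))_{1\le l\le d+1}$. Its determinant is a product of successive conditional variances. Each factor is at least the kriging variance at $v_l$ given all earlier design points. By Lemma~\ref{lem:krig},
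\[
|\mathbf G|\ge(c\Lambda^{-A}\eta)^{2(d+1)}.
\]

On the other hand, all eigenvalues of $\mathbf G$ are at most $C\rho^2$. The $d+1$ vectors $v_l-v_0$ lie in $\R^d$, so $\sum_l\lambda_l(v_l-v_0)=0$ for some unit vector $\lambda$. Then
\[
\Big|\sum_l\lambda_l\big(e^{i\omega\cdot(v_l-v_0)}-1\big)\Big|\le C\min\{1,\rho^2\|\omega\|^2\}\le C(\rho\|\omega\|)^\theta .
\]
Since $\theta<\nu$, integrating the square against the spectral density of $u$ gives $\lambda^T\mathbf G\lambda\le C\rho^{2\theta}$. Hence $|\mathbf G|\le C\rho^{2(d+\theta)}$. Comparing the two bounds on $|\mathbf G|$,
\[
N^{\beta(\theta-1)/2}=\eta^{-(\theta-1)}\le\Lambda^C\exp\Big(\frac{(2d+5)(d+\theta)}{d}\,h\Big).
\]
This contradicts \eqref{eq:choice} for large $N$.

\medskip\noindent\emph{Part 5: conclusion.}
W.h.p., every index $j$ except at most one therefore has $e_n^j>\eta$ for all $n$. For such $j$, \eqref{eq:screen} and \eqref{eq:lip} give $s_n\ge c\eta/\Lambda$ on $U_j$ for all $n$. W.h.p.\ $\inf_nZ_n\ge1/\Lambda$, so \eqref{eq:lik} yields
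\[
\sup_n\pi_n(U_j)\le C\Lambda\,(\Lambda\sigma)^d(\Lambda/\eta)^d\le1/\Lambda .
\]
Comparing $\pi$ and $\pi_n$ on the union of these balls gives $\inf_n\Delta_n\ge1-\max_jw_j-o(1)$ in probability. Taking expectations completes the proof.
\end{proof}

\end{document}
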